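# How Early Can Sample Selection Exit? Untrained Exits in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

SIFT (Das et al., 2024) ranks training samples by applying a network's final head to an intermediate layer. This exit is never trained, and the existing guarantee for it depends on a correlation whose value is unknown. We determine what training does to this correlation in the $k$-layer linear model used to analyze SIFT, under gradient flow from identity layers and a zero head. For every selection rule, we express all the weights through the path of the end-to-end predictor: each hidden layer turns like a rolling sphere. On separable data, this gives a threshold at layer $k/\log k$. Much later exits agree with the full network throughout training, while much earlier ones reproduce the class-mean classifier as long as the predictor is bounded. When the predictor turns at constant scale, the peak misranking probability at layer $j\le k/2$ is of order $(\log k/k)^{j/k}$. Below the threshold, SIFT can invert its own exit, which then prefers the samples with the *smallest* losses. The training loss can then diverge on two separable points.

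## 1. Introduction

Training on the samples with the largest losses can save many gradient steps, but finding those samples requires forward passes. Das et al. (2024) reduce this cost with SIFT, which stops the forward pass at layer $j$ and applies the final linear head there. They analyze a linear network with layers $W_1,\dots,W_k$ and head $\theta$. Its early and full predictors are

$$a_j=(W_j\cdots W_1)^\top\theta,\qquad w=a_k. \tag{1}$$

Let $\beta_j$ be the cosine of the angle between $a_j$ and $w$, and let $p_j$ be the probability that they rank two samples in the same way. Theorem 6.2 of Das et al. expresses $p_j$ in terms of $\beta_j$ for Gaussian data, assuming $\beta_j\ge0$. It shows that the exit is reliable if $\beta_j\approx1$.

That result treats the weights as given. The training loss involves only $w$, and $\beta_j$ is not determined by $w$. Moreover, the exit chooses the samples, and the samples in turn change the exit. We therefore ask: *does training make $\beta_j$ close to 1, and how early can one exit?*

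Our main **contributions** are the following.

**(a)** Section 5 determines the accuracy of an exit as a function of its depth.

- Theorem 5.1 gives an exact formula for $\beta_j$ along every training trajectory.
- Theorem 5.2 locates a **threshold at $j\asymp k/\log k$**, for every selection rule that follows a warm-up. Thus a vanishing fraction of the forward pass suffices for selection.
- Theorem 5.3 gives matching upper and lower bounds at every layer, with constants independent of the dimension.

**(b)** Section 6 studies long training runs, in which $p_j$ tends to 1 or to 0 apart from a boundary case.

- **SIFT itself can cause the limit 0.** On the same two-point dataset, its loss tends to zero above the threshold and to infinity below it (Theorem 6.2). With i.i.d. candidates, a first-layer exit can be inverted at every depth $k\ge8$ (Theorem 6.3).
- Uniform sampling and selection by exact losses keep $\beta_j>0$ as long as the norm of the head is nondecreasing. All selection rules do so at all depths if and only if the data are orthogonally separable (Corollary 6.5).

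## 2. Related Work

**Selecting samples with large losses.** Selection by exact losses is stochastic gradient descent on a surrogate objective (Kawaguchi and Lu, 2020; see also Jin et al., 2026). It is known to be harmed by noisy or corrupted data (Hu et al., 2021). The failure we find occurs on clean, separable data, where selection by exact losses succeeds.

**Early exits and the logit lens.** Applying the final head to a hidden layer is also called the logit lens (nostalgebraist, 2020). Belrose et al. (2023) document its failures and correct them with a learned affine map. Jastrzębski et al. (2018) give a first-order argument that residual layers refine predictions, and Jiang et al. (2025) analyze layerwise predictions under a geodesic assumption on the representations. Püttschneider et al. (2026) study exits whose losses are part of the training objective. To our knowledge, no earlier work derives the accuracy of an untrained exit from the training dynamics.

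**Deep linear networks.** We use the initialization of Wu et al. (2019), who also observe that the layer norms are $1+O(\log k/k)$. The conserved matrices of linear networks are well known (Arora et al., 2018), as are closed equations for the end-to-end predictor (Azulay et al., 2021; Kunin et al., 2024). Our equation for $\xi$ below is such an equation, and we do not claim it as new. These tools determine the weights up to orthogonal changes of basis between layers, whose geometry is studied by Menon and Yu (2025). Ji and Telgarsky (2019) prove that the normalized layers approach aligned rank-one matrices. Their conclusion is invariant under these changes of basis, so it cannot distinguish $\beta_j\to1$ from $\beta_j\to-1$. Our results come from computing the changes of basis.

## 3. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\angle(\cdot,\cdot)\in[0,\pi]$ for angles. A dot denotes a time derivative. The relation $x\asymp y$ means $y/C\le x\le Cy$ for a constant $C$. Throughout,

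$$\epsilon:=\sqrt{(\log k)/k}.$$

## 4. Problem Setting

A sample $(x,y)\in\mathbb R^d\times\{0,1\}$ enters only through $z=(2y-1)x$. Let $\mathcal D$ be the law of $z$, let $\mu=\mathbb E z$, and let

$$F(w)=\mathbb E\log\big(1+e^{-\langle w,z\rangle}\big).$$

We call $\mu$ the class-mean classifier. The layers are $d\times d$ matrices. Put $A_j=W_j\cdots W_1$ and $B_j=W_k\cdots W_{j+1}$, with $A_0=B_k=I$. Define $\chi_j=\angle(a_j,w)$, so that $\beta_j=\cos\chi_j$. For independent $z,z'\sim\mathcal D$,

$$p_j=\mathbb P\big(\langle a_j,z-z'\rangle\langle w,z-z'\rangle>0\big).$$

**Fact 4.1.** If $\mathcal D$ has a bounded density and bounded support, then $1-p_j\asymp\chi_j$ and $p_j\asymp\pi-\chi_j$, with constants depending only on $\mathcal D$.

Indeed, disagreement means that $z-z'$ lies in a double wedge, which fills a fraction $\chi_j/\pi$ of every centered ball. The density of $z-z'$ is bounded, compactly supported, continuous, and positive at the origin. For isotropic Gaussian differences, the same argument gives the classical identity $p_j=1-\chi_j/\pi$. We therefore state our bounds for $\chi_j$.

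### 4.1 Training with sample selection

We train in continuous time. If the selected sample at time $t$ has law $\nu_t$, the gradient equations are

$$\dot W_j=B_j^\top\theta\,(A_{j-1}v)^\top,\qquad \dot\theta=A_kv,\qquad v=\mathbb E_{z\sim\nu_t}\frac{z}{1+e^{\langle w,z\rangle}}. \tag{2}$$

We start from $W_j=I$ and $\theta=0$, which is a residual network with zero blocks and a zero head. Some such structure is necessary. Negating both $W_j$ and $W_{j+1}$ commutes with uniform training and negates $\beta_j$. Independent symmetric initializations therefore make the exit no better than chance.

**Definition 4.2 (Selection rules).** A selection rule is any measurable family of laws $\nu_t$ on the support of $\mathcal D$. It may depend on the past in any way. The main examples are:

- *Uniform sampling:* $\nu_t=\mathcal D$.
- *SIFT with $R$ candidates:* $\nu_t$ is the law of the minimizer of $\langle a_j,z\rangle$ among $R$ i.i.d. samples. The case $j=k$ is greedy SGD (GSGD) with exact losses.
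- *Full-batch SIFT:* $\nu_t$ is supported on the minimizers of $\langle a_j,z\rangle$ in a finite dataset.

A rule has a *warm-up of level $b>0$* if it samples uniformly until $\|w\|$ first equals $b$. SIFT is switched on at that time.

The BERT experiments of Das et al. also use a warm-up. If a rule admits several trajectories, our results apply to each of them.

**Assumption 4.3 (Separability).** There are a unit vector $u$ and $\gamma>0$ such that $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma$ almost surely.

## 5. Accuracy of the Early Exit During Training

Given $v$, define a vector $\xi$ and matrices $Q_0,\dots,Q_k$ by $\xi(0)=0$, $Q_j(0)=I$ and

$$\dot\xi=c^kv,\qquad \dot Q_j=-\frac{1-c^{-j}}{h^2}\,Q_j\big(\dot\xi\xi^\top-\xi\dot\xi^\top\big), \tag{3}$$

where $h=\|\xi\|$ and $c=\sqrt{1+h^2}$. The coefficient extends smoothly to $h=0$, and each $Q_j$ is a rotation. Let $S=(I+\xi\xi^\top)^{1/2}$. When $h>0$, let

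$$n=\xi/h,\qquad n_j=Q_jn,\qquad \phi_j=\angle(n_j,n_k).$$

**Theorem 5.1 (The trained weights).** For every locally bounded measurable signal $v$, the solution of (2) is

$$W_j=Q_jSQ_{j-1}^\top,\qquad \theta=Q_k\xi,\qquad w=c^k\xi.$$

Whenever $h>0$,

$$\dot n_j=c^{-j}Q_j\dot n,\qquad \beta_j=\frac{c^j\cos\phi_j}{\sqrt{c^{2j}\cos^2\phi_j+\sin^2\phi_j}}. \tag{4}$$

Appendix B contains the proof. The first $j$ layers stretch the direction $n$ by $c^j$ and send it to $n_j$, while the head points along $n_k$. For fixed $c$, these are the equations of a sphere of radius $c^j$ rolling against the unit sphere without slipping or twisting, with contact directions $n_j$ and $n$. The angle $\phi_j$ therefore depends on the whole path of $w$.

Formula (4) says that $\tan\chi_j=c^{-j}\tan\phi_j$, with $\chi_j$ and $\phi_j$ on the same side of $\pi/2$. Depth helps twice: it slows the turning of $n_j$, and it reduces the effect of the turning that remains.

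### 5.1 How early can one exit?

**Theorem 5.2 (Threshold).** Suppose Assumption 4.3 holds, and consider any selection rule with a warm-up of level $b$.

1. For $k\ge k_0(b,\gamma)$, all $j\le k$ and all $t>0$,
$$\max\{\phi_j,\chi_j\}\le 8\gamma^{-3}k^{-\gamma^2j/(3k)}.$$
2. Fix $b_2>0$ and let $j=o(k/\log k)$. Then $\angle(a_j,\mu)\to0$ as $k\to\infty$, uniformly over all times with $0<\|w\|\le b_2$.

The proof is given in Appendix C. Since the rule is arbitrary, the theorem covers loss-based and entropy-based SIFT, including the effect of the exit on its own training.

The exponent can be identified exactly while the predictor stays at constant scale.

**Theorem 5.3 (Exact order).** In the setting of Theorem 5.2, let $b\le\gamma$, and let $t_1$ be the first time that $\|w\|=b$. Suppose that $0<b_1\le\|w\|\le b_2$ on $[t_1,T]$, and that $\angle(w(t_1),w(T))\ge\omega>0$. Then for all large $k$ and all $1\le j<k$,

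$$\max_{t_1\le t\le T}\chi_j(t)\asymp\epsilon^{j/k}\big(\epsilon^{j/k}-\epsilon\big). \tag{5}$$

The constants and the required size of $k$ depend only on $\gamma,b,b_1,b_2,\omega$.

For $j\le k/2$, the right side of (5) is of order $(\log k/k)^{j/k}$.

**Corollary 5.4.** Consider uniform sampling from a fixed $\mathcal D$.

1. Suppose Assumption 4.3 holds and $\mathbb P(\langle\mu,z\rangle<0)>0$. Let $T$ be the first time that $\|w\|$ reaches a sufficiently large constant $b_2$. Then the hypotheses of Theorem 5.3 hold with $b,b_1,\omega$ independent of $k$. In particular, the maximum in (5) tends to zero **if and only if** $j\log k/k\to\infty$.
2. Suppose instead that $\|z\|\le1$, $\mu\ne0$, and $\{F\le\log2\}$ is bounded, so that the data are not separable. With $b=\|\mu\|$, the upper bound in (5) holds on all of $[t_1,\infty)$.

Both results are proved in Appendix D.

## 6. Inversion of the Early Exit

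We now fix the network and let $t\to\infty$.

**Theorem 6.1 (Zero-one law).** Under Assumption 4.3 and any selection rule, $\|w\|\to\infty$ and $\phi_j$ has a limit $\phi_j^\infty$. If $\phi_j^\infty<\pi/2$, then $\beta_j\to1$. If $\phi_j^\infty>\pi/2$, then $\beta_j\to-1$. In both cases,

$$\|w\|^{j/(k+1)}\tan\chi_j\to\tan\phi_j^\infty.$$

In the second case we call the exit *inverted*. For data with a bounded density, an inverted exit has $p_j\to0$.

### 6.1 SIFT can invert its own exit

**Theorem 6.2 (Full-batch SIFT).** Fix a warm-up level $b>0$.

1. Let $\mathcal D$ have finite support and satisfy Assumption 4.3. There is $\lambda_1$ such that, for all large $k$ and all $j\ge\lambda_1k/\log k$, full-batch SIFT converges in direction to the maximum-margin classifier, and $F(w)\to0$.
2. Let $\mathcal D$ be uniform on two linearly independent points $z_1,z_2$ of the unit disc with $\langle z_1+z_2,z_2\rangle<0$. There is $\lambda_0>0$ such that, for all large $k$ and all $1\le j\le\lambda_0k/\log k$, full-batch SIFT selects only $z_2$ after the warm-up. Moreover, $\beta_j\to-1$ and $F(w)\to\infty$.

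Theorems 6.1 and 6.2 are proved in Appendix E. Both parts of Theorem 6.2 apply to $z_1=(1,0)$ and $z_2=(-1/3,1/3)$. Here SIFT keeps half of the batch, as in the experiments of Das et al. In part 2, the true loss of $z_2$ tends to zero, but the exit misclassifies it forever and keeps selecting it.

With i.i.d. candidates, no region of the data is excluded from training. This does not prevent inversion, even at moderate depth.

**Theorem 6.3 (I.i.d. candidates).** For every $k\ge8$ and $R\ge2$, there are a warm-up level and a distribution on $\mathbb R^2$, with a bounded density and satisfying Assumption 4.3, for which SIFT with $R$ candidates and exit $j=1$ has $p_1\to0$.

See Appendix F for the proof. The theorem includes $(j,k)=(1,12)$, the linear counterpart of the main configuration of Das et al.

### 6.2 When inversion is impossible

**Theorem 6.4.** Suppose that $w\ne0$ on $(0,T]$ and that $\langle v(s),w(t)\rangle\ge0$ whenever $0<s\le t\le T$. Then $\beta_j(T)>0$ for every $j$.

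This holds in every dimension and at every depth, with no margin assumption.

**Corollary 6.5.**

1. Suppose $v=-\nabla G(w)$ for a convex function $G$, and $\|\theta\|$ is positive and nondecreasing on $(0,T]$. Then $\beta_j(T)>0$ for all $j$.
2. Under Assumption 4.3, $\beta_j(t)>0$ holds for all depths, layers, selection rules and $t>0$ if and only if $\langle z,z'\rangle\ge0$ for all $z,z'$ in the support of $\mathcal D$.

The proofs are in Appendix G. Part 1 covers uniform sampling, with $G=F$. If $\mathcal D$ has a density, it also covers GSGD run from the start, with $G$ equal to the expected largest of $R$ losses. The condition in part 2 is essentially the orthogonal separability of Phuong and Lampert (2021).

## 7. Conclusion and Limitations

In a deep linear residual network, training the final output also makes the intermediate exits accurate, from about layer $k/\log k$ onward. Selecting samples with an earlier exit can reverse that exit permanently.

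Our results concern linear layers, a scalar output, a zero initial head, and equal learning rates across layers. We work in continuous time and do not quantify the step size needed to follow the flow. We have not run experiments and make no claim that inversion occurs in transformers. We also do not know whether uniform sampling with the logistic loss can invert an exit when the norm of the head is not monotone.

# Appendix

## A. Preliminary Lemmas

These lemmas use Theorem 5.1, whose proof does not depend on them.

**Lemma A.1.** Suppose $h>0$ on $(0,T]$, and put $D_j(T)=\int_0^T(c^{-j}-c^{-k})\|\dot n\|\,dt$. At time $T$,

$$\|Q_j-Q_k\|\le D_j,\qquad \phi_j\le D_j,\qquad c^{-j}\phi_j\le\chi_j\le2\phi_j.$$

*Proof.* Equation (3) reads $\dot Q_j=-(1-c^{-j})Q_jN$, where $N=\dot nn^\top-n\dot n^\top$ is skew-symmetric and $\|N\|=\|\dot n\|$. Hence

$$\tfrac{d}{dt}(Q_jQ_k^\top)=(c^{-j}-c^{-k})Q_jNQ_k^\top.$$

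Integration gives the first bound. The spherical path $t\mapsto Q_j(t)Q_k(t)^\top n_k(T)$ joins $n_k(T)$ to $n_j(T)$ and has length at most $D_j$, which gives the second.

If $\phi_j<\pi/2$, then $\chi_j=\arctan(c^{-j}\tan\phi_j)\in[c^{-j}\phi_j,\phi_j]$ by concavity of $\arctan$. Otherwise $\phi_j\le\chi_j\le\pi\le2\phi_j$. ∎

**Lemma A.2.** Suppose $\langle u,v\rangle\ge\gamma\|v\|>0$ at all times, and let $\ell(t)=\int_0^t\|\dot\xi\|$. Then $\gamma\ell\le h\le\ell$. For $t>0$ and $h_0=\gamma h(t)$,

$$\int_0^t(1-c^{-j})\|\dot n\|\le\frac{j\,h(t)^2}{4\gamma^2}, \tag{6}$$

$$\int_t^\infty c^{-j}\|\dot n\|\le\frac{1+h_0^{-2}}{\gamma j}(1+h_0^2)^{-j/2}. \tag{7}$$

Under Assumption 4.3, the hypothesis holds for every selection rule, the weights do not blow up in finite time, and $h\to\infty$.

*Proof.* As in the perceptron argument (Novikoff, 1962), $\ell\ge h\ge\langle u,\xi\rangle\ge\gamma\ell$. Also $\|\dot n\|\le\dot\ell/h$. Since $1-c^{-j}\le jh^2/2$, the integral in (6) is at most $j\ell(t)^2/4$.

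For (7), use $h\ge\gamma\ell$ and substitute $x=\gamma\ell$. The integral is at most

$$\frac1\gamma\int_{h_0}^\infty(1+x^2)^{-j/2}\frac{dx}x\le\frac{1+h_0^{-2}}\gamma\int_{h_0}^\infty x(1+x^2)^{-j/2-1}dx,$$

which is the stated bound.

Under Assumption 4.3, $v$ is a positive mixture of samples, so the hypothesis holds. There is no blow-up because $h\dot h=\langle w,v\rangle\le\sup_m m/(1+e^m)<1$. If $\ell$ were bounded, then $w$ would be bounded. Then $\dot\ell\ge\gamma/(1+e^{\|w\|})$ would be bounded away from zero, a contradiction. ∎

**Lemma A.3.** Fix $0<b_1\le b_2$. As $k\to\infty$, uniformly over $b_1\le\|w\|\le b_2$ and $1\le j\le k$,

$$h=(1+o(1))\epsilon,\qquad c^{-j}\asymp\epsilon^{j/k},\qquad c^{-j}-c^{-k}\asymp\epsilon^{j/k}-\epsilon.$$

*Proof.* The norm $\|w\|=hc^k$ increases with $h$. At $h^2=x\epsilon^2$ with $x>0$ fixed, its logarithm is $\frac12(x-1+o(1))\log k$. This gives the first claim. The second follows from $c^{-j}=(h/\|w\|)^{j/k}$.

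For the third, write $c^{-j}-c^{-k}=c^{-j}(1-e^{-(k-j)\log c})$. We have $k\log c=(1+o(1))\log(1/\epsilon)$. By concavity, multiplying $x$ by a factor in $[1/2,2]$ changes $1-e^{-x}$ by at most a factor of 2. ∎

**Lemma A.4.** Suppose $\|z\|\le1$ and $\|\mu\|\ge\gamma\ge b$. Sample uniformly until the first time $t_1$ with $\|w\|=b$, and let $h_1,c_1$ be the values of $h,c$ at that time. Then $t_1<\infty$, and $\angle(n,\mu)\le\arcsin(\|w\|/(2\gamma))$ on $(0,t_1]$. Moreover,

$$\int_0^{t_1}c^{-j}\|\dot n\|\le2c_1^{-j},\qquad D_j(t_1)\le2(c_1^{-j}-c_1^{-k}).$$

*Proof.* The sigmoid is $1/4$-Lipschitz, so $\|v-\mu/2\|\le\|w\|/4$. Thus

$$\angle(v,\mu)\le\arcsin\frac{\|w\|}{2\gamma}\le\frac\pi6.$$

By integration, $\angle(\xi,\mu)\le\pi/6$ as well. Therefore $\dot h\ge\|v\|/2\ge\gamma/8$, so $\|w\|$ increases and $t_1<\infty$. Integrating again, now with $\|w\|$ increasing, gives the stated bound on $\angle(n,\mu)$.

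Since $\tan(2\arcsin x)\le4x$ for $0\le x\le1/2$,

$$\|\dot n\|=\frac{\dot h}h\tan\angle(v,\xi)\le\frac{2\|w\|}\gamma\frac{\dot h}h=\frac2\gamma c^k\dot h.$$

The functions $c^{k-j}$ and $c^{k-j}-1$ are nondecreasing in $h$. Bound them by their values at $h_1$ and use $h_1c_1^k=b\le\gamma$. ∎

## B. Proof of Theorem 5.1

Equation (2) is locally Lipschitz in the weights, so it suffices to check that the proposed weights solve it. This also gives $h=\|\theta\|$, so (3) has a solution for as long as (2) does. The identities to be checked are linear in $\dot\xi$ with coefficients continuous in $\xi$. We may therefore assume $h>0$.

The proposed weights satisfy $A_j=Q_jS^j$ and $B_j^\top\theta=c^{k-j}Q_j\xi$. We have $\dot\xi=\dot hn+h\dot n$ and $S=I+(c-1)nn^\top$. With $N=\dot nn^\top-n\dot n^\top$,

$$NS=c\,\dot nn^\top-n\dot n^\top,\qquad SN=\dot nn^\top-c\,n\dot n^\top,$$

$$\dot S=\frac{h\dot h}cnn^\top+(c-1)(\dot nn^\top+n\dot n^\top).$$

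Consequently,

$$\begin{aligned}
Q_j^\top\dot W_jQ_{j-1}&=-(1-c^{-j})NS+\dot S+(1-c^{1-j})SN\\
&=\frac{h\dot h}cnn^\top+c^{-j}h^2n\dot n^\top\\
&=c^{k-j}\xi\,(S^{j-1}v)^\top .
\end{aligned}$$

This is the equation for $W_j$. For the head,

$$Q_k^\top\dot\theta=-(1-c^{-k})h\dot n+\dot\xi=\dot hn+c^{-k}h\dot n=S^kv,$$

as required.

Next, $Nn=\dot n$ gives $\dot n_j=c^{-j}Q_j\dot n$. Finally, $a_j=hS^jQ_j^\top Q_kn$. The unit vector $Q_j^\top Q_kn$ makes angle $\phi_j$ with $n$, and $S^j$ multiplies its component along $n$ by $c^j$. This proves (4). ∎

We record one more identity. Differentiating $A_j=Q_jS^j$ in the same way gives

$$\dot A_j=n_jr_j^\top,\qquad r_j=jc^{j-2}h\dot h\,n+(c^j-c^{-j})\dot n=P\dot\xi+P'\dot h\,n, \tag{8}$$

where $P=(c^j-c^{-j})/h$ and $P'=jc^{j-2}h-P$. Both coefficients are nonnegative, because $P=hc^{-j}\sum_{i=0}^{j-1}c^{2i}\le jc^{j-2}h$.

## C. Proof of Theorem 5.2

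A warm-up of level $b$ is also one of every smaller level, so assume $b\le\gamma$. Put $\lambda=j\epsilon^2$. If $\lambda<1$, the bound in part 1 exceeds $\pi$ and there is nothing to prove.

Let $\lambda\ge1$. By Lemma A.3, $0.9\epsilon^2\le h_1^2\le0.1$ for large $k$. With $h_0=\gamma h_1$, this gives

$$\frac{1+h_0^{-2}}{\gamma j}\le2\gamma^{-3},\qquad c_1^{-j}\le(1+h_0^2)^{-j/2}\le e^{-\gamma^2\lambda/3}.$$

Adding Lemma A.4 and (7) at $t=t_1$, we obtain

$$\int_0^\infty c^{-j}\|\dot n\|\,dt\le4\gamma^{-3}e^{-\gamma^2\lambda/3}. \tag{9}$$

Part 1 now follows from Lemma A.1.

For part 2, note that $n_k(0+)=\mu/\|\mu\|$ by Lemma A.4. By (4) and (9) with $j=k$, we have $\sup_t\angle(\theta,\mu)\to0$. If $\|w\|\le b_2$, then $h\le2\epsilon$ for large $k$, so $jh^2\to0$. Hence $\|S^j-I\|\to0$, and (6) gives $\|Q_j-I\|\to0$. Since $a_j=S^jQ_j^\top\theta$, the claim follows. ∎

## D. Proof of Theorem 5.3

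Put $g=\epsilon^{j/k}-\epsilon$ and $\kappa(h)=c^{-j}-c^{-k}$. By Lemma A.3, on $[t_1,T]$ we have $\kappa\asymp g$ and $\epsilon/2\le h\le2\epsilon$, and the range of $h$ has length $o(\epsilon)$.

*Upper bound.* Lemma A.2 gives $\int_{t_1}^T\|\dot n\|\le2\ell(T)/\epsilon\le4/\gamma$. Together with Lemma A.4, this yields $\phi_j(t)\le D_j(T)\le Cg$ for $t\le T$. If $Cg\le\pi/4$, then

$$\chi_j\le c^{-j}\tan\phi_j=O(\epsilon^{j/k}g).$$

Otherwise $\epsilon^{j/k}g\ge g^2$ is bounded below, and $\chi_j\le\pi$ suffices.

*Lower bound.* Since $\int_{t_1}^T\|\dot n\|\ge\omega$, we have $\ell(T)-\ell(t_1)\ge\omega\epsilon/2$. For a constant $0<\delta\le\omega/2$, choose $t_2\le T$ with $\ell(t_2)-\ell(t_1)=\delta\epsilon$. Then $\int_{t_1}^{t_2}\|\dot n\|\le2\delta$, so $n$ and $Q_j$ each vary by at most $2\delta$ on $[t_1,t_2]$.

Let $E=n_j-n_k$. By (4),

$$\dot E=\kappa Q_j\dot n+c^{-k}(Q_j-Q_k)\dot n.$$

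The second term integrates to $O(\epsilon g)$ by Lemma A.1. In the first, write $\dot n=(\dot\xi-\dot hn)/h$ and replace $Q_j$ and $n$ by their values at $t_1$. Since $|\dot h|\le\dot\ell$, this costs $O(g\delta^2)$. Thus

$$Q_j(t_1)^\top\big(E(t_2)-E(t_1)\big)=\int_{t_1}^{t_2}\frac\kappa h\,\dot\xi\,dt-n(t_1)\int_{h(t_1)}^{h(t_2)}\frac{\kappa(x)}x\,dx+O(g\delta^2+g\epsilon).$$

The second integral is $o(g)$, because $h(t_2)-h(t_1)=o(\epsilon)$. Since $\langle u,\dot\xi\rangle\ge\gamma\dot\ell$, the component of the first integral along $u$ is at least $g\delta/C'$, with $C'$ independent of $\delta$.

Choose $\delta$ small and then $k$ large. Then $\|E(t_2)-E(t_1)\|\ge g\delta/(2C')$. At one of these two times, $\phi_j\ge\|E\|\ge g\delta/(4C')$. The inequality $\chi_j\ge c^{-j}\phi_j$ completes the proof. ∎

### D.1 Proof of Corollary 5.4

In part 2, put $\gamma=\|\mu\|$. In both parts we take $b\le\gamma$. Lemma A.4 and $1/4$-smoothness give

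$$F(w(t_1))\le\log2-\tfrac{\sqrt3}4\gamma b+\tfrac18b^2\le\log2-\tfrac14\gamma b.$$

The loss decreases along the flow and satisfies $F(w)\ge\log2-\|w\|/2$. Hence $\|w\|\ge b_1:=\gamma b/2$ after $t_1$.

*Part 1.* For every large $b_2\ge1$ we have $F(b_2\mu/\|\mu\|)\ge1+\log2$. As $F$ is 1-Lipschitz and $F(w(T))\le\log2$, it follows that $\angle(w(T),\mu)\ge1/b_2$. Take $b=\gamma/(2b_2)$. Lemma A.4 gives $\angle(w(t_1),\mu)\le1/(2b_2)$, so $\omega=1/(2b_2)$ works.

*Part 2.* The trajectory stays in the compact convex set $\{F\le\log2\}$. Its boundedness forces the data to span $\mathbb R^d$, so $F$ is $m$-strongly convex there for some $m>0$. Thus $\|v\|^2\ge2m(F-\min F)$.

Also $\dot w=c^{2k}(I+kc^{-2}\xi\xi^\top)v$, so $-\dot F\ge c^{2k}\|v\|^2$. Therefore

$$\|\dot n\|\le\frac{c^{2k}\|v\|}{\|w\|}\le\frac{-\dot F}{b_1\sqrt{2m(F-\min F)}}.$$

The integral of the right side over $[t_1,\infty)$ is bounded independently of $k$. This replaces the only use of Lemma A.2 in the upper bound above. ∎

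## E. Proofs of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** By (4) and (7), each $n_j$ has a limit, and hence so does $\phi_j$. By Lemma A.2, $h\to\infty$, so $c^j/\|w\|^{j/(k+1)}\to1$. The claims follow from (4). ∎

**Proof of Theorem 6.2, part 1.** Let $u$ be the maximum-margin direction and $\gamma$ its margin. Choose $\lambda_1$ so that the bound in Theorem 5.2 is at most 1. Then $\chi_j\to0$ by Theorem 6.1.

Change time by $d\tau=c^k\,\mathbb E_{\nu_t}[(1+e^{\langle w,z\rangle})^{-1}]\,dt$. Then $\bar z=d\xi/d\tau$ is a convex combination of selected samples. Hence $\gamma\tau\le\langle u,\xi\rangle\le h\le\tau$, and $\tau\to\infty$.

After the warm-up, the selected samples minimize the margin of $a_j/\|a_j\|$, and that minimum is at most $\gamma$. So $dh/d\tau=\langle n,\bar z\rangle\le\gamma+\chi_j$. This gives $h\le(\gamma+o(1))\tau$ and therefore $\langle u,n\rangle\to1$. Since $\|w\|\to\infty$, the loss tends to zero. ∎

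For part 2 we use oriented angles in the plane. Place $z_1$ at polar angle 0 and $z_2$ at polar angle $\alpha\in(\pi/2,\pi)$. Let $\psi$ and $\psi_i$ be continuous polar angles of $n$ and $n_i$ that agree at time $0+$. By (4), $\dot\psi_i=c^{-i}\dot\psi$. Define

$$\Phi=\psi_j-\psi_k=\int(c^{-j}-c^{-k})\,d\psi,$$

so that $\cos\Phi=\cos\phi_j$.

Suppose $\xi$ moves along a ray whose line has distance $\delta$ from the origin. With $x$ the coordinate along the line, $h^2=\delta^2+x^2$ and $|d\psi|=\delta\,dx/h^2$. Hence

$$\int(1-c^{-j})\,|d\psi|\le\delta\int_{\mathbb R}\min\{x^{-2},j/2\}\,dx\le3\delta\sqrt j. \tag{10}$$

**Lemma E.1.** Suppose that $h(t_s)>0$ and $\psi(t_s)\in[0,\alpha)$, and that only $z_2$ is used after time $t_s$. If $\Phi(t_s)\le\psi(t_s)$ and $\Phi(\infty)>\pi/2$, then $\phi_j^\infty=\Phi(\infty)$ and

$$\langle a_j,z_2\rangle<0<\langle a_j,z_1\rangle\qquad\text{for all }t\ge t_s.$$

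*Proof.* The vector $\xi$ runs to infinity along a ray, and $\psi$ increases to $\alpha$. Since $0\le\dot\Phi\le\dot\psi$, we always have $\Phi\le\psi<\alpha$. In particular, $\phi_j^\infty=\Phi(\infty)$.

Let $\sigma\in(0,\pi)$ be the oriented angle from $n$ to $S^jz_2$. Then $\cot\sigma=c^j\cot(\alpha-\psi)$, so $\sigma\to0$. The vector $A_jz_2$ has polar angle $\psi_j+\sigma$. Since $\dot\xi$ is a positive multiple of $z_2$, (8) shows that the derivative of $A_jz_2$ is a nonnegative multiple of $n_j$. Thus $\psi_j+\sigma$ is nonincreasing.

As $\psi_k$ increases, the angle $\Phi+\sigma$ from $\theta$ to $A_jz_2$ is nonincreasing too. It is therefore at least its limit $\Phi(\infty)>\pi/2$. It is also less than $3\pi/2$. This is clear if $\Phi<\pi/2$; otherwise $\psi\ge\pi/2$, so $\sigma<\pi/2$, while $\Phi<\pi$. We conclude that $\langle a_j,z_2\rangle=\langle\theta,A_jz_2\rangle<0$, and also that $\Phi>-\pi/2$.

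If $\Phi<\pi/2$, then $\langle a_j,w\rangle>0$. Since $w$ is a nonnegative combination of $z_1$ and $z_2$, this forces $\langle a_j,z_1\rangle>0$. Otherwise $\pi/2\le\Phi\le\psi<\pi$, and

$$\langle a_j,z_1\rangle=h\|z_1\|\big(c^j\cos\Phi\cos\psi+\sin\Phi\sin\psi\big)>0.\qquad∎$$

**Proof of Theorem 6.2, part 2.** Two linearly independent points satisfy Assumption 4.3 for some $\gamma$. By hypothesis, the polar angle $\psi_\mu$ of $\mu$ lies in $(0,\alpha-\pi/2)$.

Consider the run that performs the warm-up, ending at time $t_s$, and then uses only $z_2$. By (9) with $j=k$, we have $\sup_t|\psi_k-\psi_\mu|\to0$ as $k\to\infty$. By (6) and (10),

$$\sup_t|\psi_j-\psi|\le\frac{j\,h(t_s)^2}{4\gamma^2}+3\sqrt j\,h(t_s).$$

Lemma A.3 gives $j\,h(t_s)^2\le2\lambda_0$ for large $k$. Choosing $\lambda_0$ small and then $k$ large, we obtain

$$\sup_t\big|\Phi-(\psi-\psi_\mu)\big|\le\tfrac12\min\{\psi_\mu,\ \alpha-\psi_\mu-\pi/2\}.$$

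Both hypotheses of Lemma E.1 follow. Along this run, $z_2$ has the strictly smaller early margin at every $t\ge t_s$. The run is therefore the unique full-batch SIFT trajectory.

Theorem 6.1 gives $\beta_j\to-1$. Finally, $n\to z_2/\|z_2\|$ and $\langle z_1,z_2\rangle<0$. Hence $\langle w,z_1\rangle\to-\infty$ and $F(w)\to\infty$. ∎

## F. Proof of Theorem 6.3

*A reference run.* On a full line at distance $1/2$ from the origin, let $x$ be the tangent of the angle measured from the closest point. Then $c^2=(5+x^2)/4$. Define

$$I_m=\int_{\mathbb R}c^{-m}\frac{dx}{1+x^2}.$$

For $m=1$, an antiderivative is $\arctan(2x/\sqrt{5+x^2})$, so $I_1=2\arctan2>2.21$. Also $I_0=\pi$, and

$$I_{2i}-I_{2i+2}=\frac14\int_{\mathbb R}c^{-2i-2}dx=\frac\pi{\sqrt5}\binom{2i}i5^{-i}.$$

Summing over $i=0,\dots,3$ gives $I_8=\pi\big(1-\frac9{5\sqrt5}\big)<0.62$. Hence $I_1-I_k>1.59>\pi/2$ for all $k\ge8$.

Let $e_1,e_2$ be unit vectors at polar angles $0$ and $\alpha\in(\pi/2,\pi)$, and put $h_s=1/(2\sin\alpha)$. In the reference run, $\xi$ moves along $e_1$ to $h_se_1$ and then along $e_2$ forever. The line of the second leg has distance $1/2$ from the origin. As $\alpha\uparrow\pi$, the value of $\Phi(\infty)$ for $j=1$ tends to $I_1-I_k$.

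Fix $\alpha$ and $\iota>0$ with $\Phi(\infty)>\pi/2+4\iota$. At the switching time $\Phi=\psi=0$, so Lemma E.1 applies to this run. Set the warm-up level to $b=h_s(1+h_s^2)^{k/2}$.

*The distribution.* Let $\zeta>0$ be small. With probability $\zeta^2$, draw $z$ uniformly from the disc of radius $\zeta$ about $e_1/2$. Otherwise draw it uniformly from the disc of radius $\zeta^4$ about $\zeta^3e_2$.

This law has a bounded density and satisfies Assumption 4.3. With $u$ the bisector of $e_1$ and $e_2$, the hypothesis of Lemma A.2 holds with the constant $\frac12\cos(\alpha/2)$, which is independent of $\zeta$.

Parametrize both runs by the arclength $\ell$. Using (7), fix $\ell^*>h_s$ independently of $\zeta$ so that:

- the reference run has $\phi_1>\pi/2+3\iota$ at $\ell^*$;
- in the SIFT run, $n_1$ and $n_k$ together travel less than $\iota$ after $\ell^*$.

*Comparison.* By (3), the triple $(\xi,Q_1,Q_k)$ solves an equation with smooth coefficients that is linear in $v/\|v\|$. For $\ell\le\ell^*$, the factors $1/(1+e^{\langle w,z\rangle})$ are bounded below independently of $\zeta$.

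During the warm-up, the two discs contribute to $v$ at orders $\zeta^2$ and $\zeta^3$. Thus $v/\|v\|=e_1+O(\zeta)$, and the warm-up ends at $\ell=h_s+O(\zeta)$.

After the warm-up, suppose that $\langle a_1,\cdot\rangle$ is positive on the first disc and negative on the second. The first disc is then selected only if it contains all $R$ candidates, which has probability $\zeta^{2R}\le\zeta^4$. So $v/\|v\|=e_2+O(\zeta)$.

By Grönwall's inequality, the two runs remain within $O(\zeta)$ of each other until $\ell^*$ or until this sign condition first fails. The inequalities of Lemma E.1 hold with uniform slack on the compact interval $[h_s,\ell^*]$. For small $\zeta$, the sign condition therefore holds from the end of the warm-up to $\ell^*$.

It follows that the SIFT run has $\phi_1>\pi/2+2\iota$ at $\ell^*$, and hence $\phi_1^\infty>\pi/2$. Theorem 6.1 and Fact 4.1 give $p_1\to0$. ∎

## G. Proof of Theorem 6.4

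Integrating the hypothesis in $s$ gives $\langle n(s),n(t)\rangle\ge0$ for all $s,t\in(0,T]$. Let $K$ be the closed convex cone generated by the vectors $n(t)$. Any two elements of $K$ have a nonnegative inner product. The case $s=t$ of the hypothesis gives $\dot h\ge0$.

Integrate (8) and apply the result to $n(t)$. Since $A_j(t)n(t)=c(t)^jn_j(t)$,

$$c(t)^jn_j(t)=n(t)+\int_0^t\langle r_j(s),n(t)\rangle\,n_j(s)\,ds. \tag{11}$$

The kernel equals $P\langle\dot\xi(s),n(t)\rangle+P'\dot h(s)\langle n(s),n(t)\rangle$, which is bounded and nonnegative. Equation (11) is thus a linear Volterra equation for $n_j$, and its unique bounded solution is the limit of the Picard iterates started from zero. Each iterate takes values in $K$, so $n_j(t)\in K$.

By (11), both $c^jn_j(T)$ and $c^kn_k(T)$ lie in $n(T)+K$. Their inner product is therefore at least 1. Hence $\cos\phi_j(T)>0$, and (4) gives $\beta_j(T)>0$. ∎

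### G.1 Proof of Corollary 6.5

*Part 1.* Here (2) is the gradient flow of $G(w)$ in the weights, so $G(w(t))$ is nonincreasing. For $s\le t$, convexity gives

$$\langle v(s),w(t)\rangle\ge\langle v(s),w(s)\rangle+G(w(s))-G(w(t))\ge h(s)\dot h(s)\ge0.$$

Theorem 6.4 applies.

*Part 2.* Suppose all pairs in the support have nonnegative inner products. Both $v(s)$ and $w(t)$ lie in the closed convex cone generated by the support, so Theorem 6.4 applies.

Conversely, suppose two support points $z,z'$ make an angle $\alpha>\pi/2$. By separability, $\alpha<\pi$. Select $z$ until $h=k^{-1/4}$, and select $z'$ afterwards. The motion stays in their plane, and the line of the second leg has distance $\delta=k^{-1/4}\sin\alpha$ from the origin. As $k\to\infty$,

$$\int c^{-k}d\psi\le\pi(1+\delta^2)^{-k/2}\to0,\qquad \int(1-c^{-1})\,d\psi\le3\delta\to0,$$

where the second bound is (10). Hence $\phi_1^\infty\to\alpha$. For large $k$, Theorem 6.1 gives $\beta_1\to-1$. ∎
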